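# Convex problems with several chance constraints: the trade-off between risk level and sample size

Claude

*Autonomous unpublished manuscript*

We ask how many sampled constraints are needed to solve a convex program with $n$ variables and $m$ joint chance constraints, each of which is sampled separately. The data are Lipschitz on a bounded set, the distribution is arbitrary, and a small tolerance is allowed. The solution must be feasible at risk level $\varepsilon$ and as good as the optimum at level $\varepsilon/\kappa$. The known general estimates are of order $mn/\varepsilon$. Up to logarithmic factors, we show that adaptive sampling needs only $(m+mn/\kappa+n\kappa)/\varepsilon$ sampled constraints for $\kappa\ge2$, and only $(m+n)/\varepsilon$ once $\kappa$ exceeds $n$ by a logarithmic factor. For $\varepsilon\le1/20$ we prove the lower bound $(m+n+mn/\kappa)/\varepsilon$, again up to a logarithm. The bounds match for $\kappa\le\sqrt m$, for large $\kappa$, and for all $\kappa\ge2$ when $m\ge n^2$. The order $mn/\varepsilon$ remains necessary if the sample sizes are fixed in advance, or if $\log_2m$ binary variables are added. The results concern sample size, not running time.

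*Keywords:* chance constrained problems, penalty functions, adaptive sampling, sample complexity, cutting planes

*Classification:* 90C15, 68Q32

## 1. INTRODUCTION

A decision under uncertainty often has to meet many reliability requirements, one for each period, location or customer. This leads to the problem

$$\min\big\{f(x):\ x\in X,\ \ P\big(g_{ji}(x,\omega)\le0,\ i=1,\dots,k_j\big)\ge1-\varepsilon_j,\ \ j=1,\dots,m\big\},\tag{1}$$

where $X\subseteq\mathbb R^n$. If the distribution is accessible only through data or simulation, the probabilities must be replaced by samples. We measure the cost by the number of *sampled constraints*, that is, of pairs $(j,\omega)$ that have to be generated. When every constraint has its own data source or simulator, this is the total number of observations. We write $\varepsilon=\min_j\varepsilon_j$.

Branda [3] extended the estimates of Luedtke and Ahmed [12] to problem (1). In the Lipschitz case, his sample size is linear in $n$ and logarithmic in $m$ and in the tolerance. Every scenario is imposed in every constraint, so the number of sampled constraints grows like $mn$. For convex problems, the scenario approach [5] was extended to several constraints by Schildbach, Fagiano and Morari [14]. It requires no Lipschitz condition and uses about $n/\varepsilon_j$ scenarios for constraint $j$. Smaller estimates are known when each constraint restricts only a few directions [8, 10, 14]. Without such structure, the total is again about $mn/\varepsilon$.

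In learning from several distributions, the analogous product has been replaced by a sum [2, 13, 16]. Those methods return a majority vote or a randomized predictor, whereas (1) asks for one point of $X$. For general hypothesis classes, insisting on one member of the class restores the product [16].

We study how much convexity helps. The answer depends on the ratio $\kappa$ between the risk level that our solution must meet and the level of the optimum with which it is compared. Suppose that the data are convex and Lipschitz on a compact convex set, and allow a tolerance in the constraints and the objective. For $m\ge n^2$, $\kappa\ge2$ and $\varepsilon\le1/20$, we prove that the worst-case cost per chance constraint is

$$\frac{1+n/\kappa}{\varepsilon}$$

up to logarithmic factors. Thus the product $mn$ is unavoidable for constant $\kappa$, and every further factor conceded in the risk level saves the same factor in sample size, until $\kappa$ reaches $n$. For $m<n^2$ we obtain matching bounds except in an intermediate range of $\kappa$, which remains open.

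The main step turns a randomized solution into a deterministic one. We run a cutting plane method that accepts only cuts preserving a small random set of points. A counting argument then shows that the method finds a reliable solution before it has to abandon all of these points.

Several ingredients are standard: randomized cutting planes [4], multiplicative weights [11], sample compression [7], reuse of a test sample until it raises an alarm [6], and expansion of random set systems [15]. A trade-off between approximation factor and running time for a single system of linear equations appears in [1].

Section 2 states the results and reduces the optimization problem to a feasibility problem. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what is left open.

## 2. REFORMULATION

As in [3], we describe constraint $j$ by a penalty $p_j(x,\omega)\ge0$ that vanishes exactly when all its inequalities hold. An example is $p_j=\max_i[g_{ji}]^+$. Put

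$$q_j(x)=P\big(p_j(x,\omega)>0\big),\qquad \psi_\epsilon=\min\{f(x):x\in X,\ q_j(x)\le\varepsilon_j\text{ for all }j\},$$

where $\epsilon=(\varepsilon_1,\dots,\varepsilon_m)\in(0,1)^m$. Given $\tau>0$ and $\kappa\ge1$, we call $x\in X$ a *$\kappa$-solution* if

$$P\big(p_j(x,\omega)>\tau\big)\le\varepsilon_j\quad\text{for all }j,\qquad f(x)\le\psi_{\epsilon/\kappa}+\tau.\tag{2}$$

A *method* knows $X$, $f$ and the numerical parameters, but not the distribution. In one *draw* it chooses an index $j$, also called a *source*, and receives the function $p_j(\cdot,\omega)$ for a new independent $\omega$. The choice may depend on earlier draws. The letters $C,C_0,C_1$ denote absolute constants.

**Theorem 2.1.** Let $\kappa\ge2$, $\delta\in(0,1)$, and assume:

(i) $X\subset\mathbb R^n$ is compact and convex, with Euclidean diameter at most $D$;

(ii) $f$ and all $p_j(\cdot,\omega)$ are convex and $L$-Lipschitz on $X$, the $p_j$ are measurable in $\omega$, and $0<\tau\le LD$;

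(iii) the problem with levels $\epsilon/\kappa$ is feasible.

Denote

$$N=\Big\lceil3n\ln\frac{5LD}{\tau}\Big\rceil,\qquad\Lambda=\ln\frac{4mnLD}{\tau\delta}.$$

Then there is a method that finds a $\kappa$-solution with probability at least $1-\delta$ using at most

$$\frac{C\Lambda^6}{\varepsilon}\Big(m+\frac{mn}{\kappa}+n\kappa\Big)\tag{3}$$

draws. If $\kappa\ge128N$, the number of draws can be reduced to

$$\frac{C\Lambda^4}{\varepsilon}\,(m+n).\tag{4}$$

The lower bounds need only linear feasibility problems. Call an instance *linear* if $f=0$, every constraint consists of at most two linear inequalities, $p_j=\max_i[g_{ji}]^+$, assumptions (ii) and (iii) hold, and $\ln(LD/\tau)\le C_1\ln^2(2mn)$. Here $D$ bounds the diameter of $X$, and $C_1$ is sufficiently large.

**Theorem 2.2.** Let $\kappa\ge1$ and $\varepsilon_1=\dots=\varepsilon_m=\varepsilon\le1/20$. Suppose that a method uses at most $S$ draws and finds a $\kappa$-solution with probability at least $3/4$ on every instance of the stated class.

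(a) For linear instances in which $X\subset\mathbb R^n$ is a polytope,

$$S\ge\frac1{C\varepsilon}\Big(m+n+\frac{mn}{\kappa\ln(2m)}\Big).$$

(b) For the same class, if the number of draws from each source is chosen in advance, then $S\ge mn/(C\varepsilon)$.

(c) For linear instances with $m\ge2$ and $X=\{0,1\}^{\lfloor\log_2m\rfloor}\times[-1,1]^n$, we have $S\ge mn/(C\varepsilon)$.

**Corollary 2.3.** Consider instances satisfying (i)–(iii), with a common level $\varepsilon\le1/20$, $\kappa\ge2$ and $\ln(LD/\tau)\le C_1\ln^2(2mn)$. Suppose that

$$\kappa\le\sqrt m,\qquad\text{or}\qquad m\ge n^2,\qquad\text{or}\qquad\kappa\ge Cn\ln^2(2mn).$$

Then the worst-case number of draws for success probability $3/4$ equals $(m+n+mn/\kappa)/\varepsilon$, up to a factor polynomial in $\ln(2mn)$.

*Proof.* The lower bound is Theorem 2.2(a). In the first case, $n\kappa\le mn/\kappa$ in (3). The third case follows from (4). Finally, a $\kappa'$-solution is a $\kappa$-solution whenever $\kappa'\le\kappa$. So for $\kappa>\sqrt m$ we may apply (3) with $\kappa'=\max\{2,\sqrt m\}$. The bracket becomes $O(m+n\sqrt m)$, which is $O(m)$ when $m\ge n^2$. □

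**Remark 2.4.** With the penalty $\max_i[g_{ji}+\tau]^+$, the first condition in (2) is exact feasibility for (1). The comparison is then with the problem whose inequalities hold with margin $\tau$.

Separate sampling is essential for Theorem 2.2. It does not apply if one draw reveals all $m$ functions.

We now reformulate the task of Theorem 2.1. The functions $q_j$ are lower semicontinuous by Fatou's lemma, so $\psi_{\epsilon/\kappa}$ is attained at some $x^*$.

From now on, a *sample* of source $j$ means the pointwise maximum $\varphi$ of $\lceil1/\varepsilon_j\rceil$ independent draws. It is convex and $L$-Lipschitz, and it costs at most $2/\varepsilon$ draws. Let $P_j$ be its law, and put

$$Q_j(x)=P_j\big(\varphi(x)>\tau\big),\qquad\eta=2/\kappa.$$

The union bound gives

$$P_j\big(\varphi(x^*)>0\big)\le\eta\quad\text{for all }j.\tag{5}$$

Call $x$ *reliable* if $Q_j(x)\le5/8$ for all $j$. A reliable point satisfies the first condition in (2), since otherwise some $Q_j(x)$ would exceed $1-1/e>5/8$.

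A *search* on a nonempty level set $Y=\{x\in X:f(x)\le v\}$ returns either a point of $Y$ or nothing. It is *correct* if any point it returns is reliable, and if it does return a point whenever $x^*\in Y$.

**Lemma 2.5.** A $\kappa$-solution can be obtained from $O(\Lambda)$ correct searches.

*Proof.* Let $v_i=\min_Xf+i\tau$ for $0\le i\le I=\lceil LD/\tau\rceil$. Let $i^*$ be the first index with $v_{i^*}\ge f(x^*)$. Bisect on $i$, starting from the endpoints $-1$ and $I+1$. Move the upper endpoint when the search returns a point, and the lower endpoint otherwise.

The lower endpoint always stays below $i^*$. Hence the final upper endpoint is at most $i^*$, and the point returned there has objective value at most $v_{i^*}\le f(x^*)+\tau$. □

## 3. SAMPLE APPROXIMATIONS USING ADAPTIVE MONTE-CARLO TECHNIQUES

Put $c=\lceil C_0\Lambda\rceil$. We call a quantity *polynomial* if it is bounded by a fixed polynomial in $m,n,c$. An event is *negligible* if its probability is at most a polynomial times $e^{-c/128}$.

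Only finitely many polynomials occur below. We choose $C_0$ so large that the logarithm of each is at most $c/512$, and that all the negligible events, over all searches, have total probability at most $\min\{\delta,1/8\}$. It therefore suffices to construct a search that is correct outside a negligible event.

### 3.1. Cuts and reusable tests

Besides Hoeffding's inequality, we use the following bound. If $\xi_1,\xi_2,\ldots\in[0,1]$ have conditional means at most $\mu$ given the past, then

$$P\Big(\sum_{i\le s}\xi_i>2\mu s+a\ \text{ for some }s\Big)\le e^{-a}.\tag{6}$$

Indeed, $e^x\le1+2x$ on $[0,1]$, so $\exp(\sum_{i\le s}\xi_i-2\mu s)$ is a nonnegative supermartingale.

Volumes are taken in the affine hull of $Y$, with counting measure if $Y$ is a point. The *centre* of a convex set of positive volume is its centre of gravity. If $K\subseteq Y$ has centre $x$ and a sample satisfies $\varphi(x)>\tau$, the *cut* by $\varphi$ replaces $K$ with $K\cap\{\varphi\le\tau\}$.

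**Lemma 3.1.** Make successive cuts by $\varphi_1,\dots,\varphi_s$, starting from $K=Y$. If some $z\in Y$ satisfies $\varphi_i(z)\le\tau/2$ for all $i$, then the volume remains positive and $s<N$.

*Proof.* Let $\alpha=\tau/(2LD)$. By the Lipschitz condition, the set $z+\alpha(Y-z)$ survives every cut. Its volume is at least $\alpha^n\operatorname{vol}Y$.

By Grünbaum's inequality [9], a closed halfspace containing the centre of a convex body contains at least $1/e$ of its volume. So each cut multiplies the volume by at most $1-1/e$. Thus $\alpha^n\le(1-1/e)^s$, which gives $s<N$. □

Testing every centre on new samples from all $m$ sources would be too expensive. Instead, a *monitor* keeps a hidden batch of $c$ samples from each source.

A call to the monitor specifies a set $E$ of functions and a threshold. If in some batch the fraction of members lying in $E$ exceeds the threshold, the monitor raises an *alarm* for the first such source. It then releases that batch and replaces it by a new hidden one. Otherwise the call *passes*.

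**Lemma 3.2.** Suppose that a procedure makes at most $U$ calls, where $U$ is polynomial, and learns about the hidden batches only through the answers. Then, outside a negligible event, the fraction in the current batch of source $j$ is within $1/16$ of $P_j(E)$, for every call and every $j$.

*Proof.* Generate $U$ batches for every source in advance, and fix one of them. Consider the modified execution in which this batch never raises an alarm. The sets queried in that execution are independent of the batch. The real execution queries the same sets up to and including the call in which the batch is released.

By Hoeffding's inequality, the batch is therefore inaccurate in one of these calls with probability at most $2Ue^{-c/128}$. Sum over the $mU$ batches. □

To *test* a point $x$, we call the monitor with $E=\{\varphi:\varphi(x)>\tau\}$ and threshold $9/16$. Outside a negligible event, a pass implies that $x$ is reliable, and an alarm for source $j$ implies $Q_j(x)>1/2$.

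### 3.2. Large ratio of the levels

*Proof of (4).* A run starts with $K=Y$ and lasts at most $16N$ rounds. In each round, test the centre $x$ of $K$ and return it if it passes. After an alarm for source $j$, draw one fresh sample $\varphi$ from that source, and cut by it if $\varphi(x)>\tau$. End the run if the volume becomes zero.

Suppose $x^*\in Y$. By (5), the probability that some fresh sample is positive at $x^*$ is at most $16N\eta\le1/4$. If this does not happen, Lemma 3.1 shows that the volume stays positive and that there are fewer than $N$ cuts.

An alarm with $Q_j(x)>1/2$ produces a cut with conditional probability above $1/2$. So the probability that $16N$ such alarms produce fewer than $N$ cuts is at most $e^{-49N/8}<1/8$. Together with Lemma 3.2, a run returns a point with probability at least $1/2$.

The search performs up to $c$ independent runs. It is correct outside a negligible event and uses $O(c^2(m+N))=O(\Lambda^3(m+n))$ samples. Lemma 2.5 gives (4). □

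### 3.3. A randomized solution

We turn to (3). If $\kappa>2n$, we may replace $\kappa$ by $2n$, at the expense of a constant factor. So assume $\kappa\le2n$.

Let $Z$ be a maximal $\tau/(2L)$-separated subset of $Y$. Comparison of volumes gives

$$|Z|\le(1+4LD/\tau)^n\le e^N.$$

If $x^*\in Y$, fix $z^*\in Z$ within distance $\tau/(2L)$ of $x^*$.

For $\kappa<2^{13}c^3$, the usual sample approximation suffices. Take $Y=X$ and make $\lceil32(N+c)/\varepsilon_j\rceil$ draws from each source $j$. Minimize $f$ over those $z\in Z$ for which the frequency of $p_j(z,\omega)>\tau/2$ is at most $3\varepsilon_j/4$ for all $j$.

At $z^*$, this event has probability at most $\varepsilon_j/2$. The multiplicative Chernoff bounds show that, outside a negligible event, $z^*$ is accepted and every point for which one of these probabilities exceeds $\varepsilon_j$ is rejected. We obtain a $\kappa$-solution with $O(mn\Lambda/\varepsilon)$ draws, which is within (3).

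From now on, let $\kappa\ge2^{13}c^3$. Set

$$\theta=\frac{256c}{\kappa},\quad h=\Big\lfloor\frac{\kappa}{2^{13}c^3}\Big\rfloor,\quad T=2hc,\quad k=\Big\lceil\frac{cN}{h}\Big\rceil+16c^2,\quad d=\max\Big\{c,\frac{k\theta}{16}\Big\}.$$

These parameters satisfy

$$\theta=128c\eta,\qquad16c\theta T\le1,\qquad d\le\frac{k}{16c},\qquad hk\ge c(N+h).\tag{7}$$

We say that $z\in Z$ *violates* $\varphi$ if $\varphi(z)>\tau/2$. By (5), $z^*$ violates a sample from any source with probability at most $\eta$. Given a distribution $\pi$ on $Z$, call $\varphi$ *heavy* if

$$\pi\{z:z\text{ violates }\varphi\}>\theta,$$

and *light* otherwise.

**First stage.** We maintain weights $w(z)$, initially equal to $1$, and let $\pi$ be their normalization. Every source has a *working batch* of $k$ samples, separate from the batches of the monitor. Whenever a working batch is drawn, we set $w(z)=0$ for every $z$ that violates more than $d$ of its members. To *retire* a batch means to halve the weight of every point that violates at least one of its members.

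Draw the initial working batches, and repeat the following.

1. If some working batch has more than $k/16$ heavy members, retire it and draw a new one from the same source.
2. Otherwise call the monitor with the set of heavy functions and threshold $0$. Retire the batch it releases, or finish the stage if the call passes.

Abort the search, returning nothing, if all weights vanish or if the total size $R$ of the retired batches exceeds

$$R_0=\frac{N+c}{2\eta}+m(k+c).$$

The number of calls, and the number of working batches of any source, are then at most $U=\lceil R_0\rceil+2$. This quantity is polynomial.

**Lemma 3.3.** Suppose $x^*\in Y$. Outside a negligible event, the first stage finishes without aborting, and its final distribution $\pi$ satisfies:

(a) every point in the support of $\pi$ violates at most $k/(16c)$ members of each working batch;

(b) each working batch has at most $k/16$ heavy members;

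(c) $P_j(\varphi\text{ is heavy})\le1/16$ for every $j$.

*Proof.* If the stage finishes, then (a) and (b) hold by construction and (7), while (c) follows from Lemma 3.2. It remains to exclude an abort.

We first bound the total weight from above. Suppose that a working batch is retired, and let $V(z)$ be the number of its members that $z$ violates. Then $\mathbb E_\pi V>k\theta/16$, while $V\le d$ on the support of $\pi$. This forces $d=c$, and hence

$$\pi(V\ge1)>\frac{k\theta}{16c}.$$

A batch released by the monitor has size $c$ and contains a heavy member, so for it $\pi(V\ge1)>\theta$. In both cases, retiring a batch of size $s$ multiplies the total weight by at most $e^{-s\theta/(32c)}=e^{-4\eta s}$. Therefore, at all times,

$$\sum_zw(z)\le e^{N-4\eta R}.\tag{8}$$

Next we bound $w(z^*)$ from below. We have $2\eta k+c/2\le d$. By (6), outside a negligible event, no working batch sets $w(z^*)$ to zero.

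At any time, at most $m(k+c)+R$ samples have been drawn, counting those of the monitor. Applying (6) to this sequence shows that, outside a negligible event, $z^*$ violates at most $2\eta(m(k+c)+R)+c$ of them. Each halving of $w(z^*)$ requires a different violated sample. Hence

$$w(z^*)\ge e^{-2\eta(m(k+c)+R)-c}>0.$$

Comparing this with (8) gives $R\le R_0$. □

### 3.4. Feasibility of a single solution

**Second stage.** Keep the final working batches and start a new monitor. Draw $z_1,\dots,z_T$ independently from $\pi$, and declare all $T$ indices *active*. The distribution $\pi$, and hence the meaning of heavy and light, is now fixed. A sample is *usable* if no $z_t$ with an active index violates it.

Put $K=Y$ and repeat the following, where $x$ denotes the current centre of $K$.

1. If a usable member $\varphi$ of a current working batch has $\varphi(x)>\tau$, cut by it.
2. Otherwise test $x$, and return it if it passes. After an alarm for source $j$, replace the working batch of that source by $k$ new samples. Deactivate every index $t$ for which $z_t$ violates more than $k/(16c)$ light members of the new batch.

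Abort at the $h$-th alarm, or when no active index remains. A point whose index is still active satisfies all earlier cuts. By Lemma 3.1, the volume thus stays positive and there are fewer than $N$ cuts.

For the analysis, generate in advance, for each source, $U$ working batches for the first stage and $h$ *reserve* batches for the second. Only batches actually used cost draws. This collection contains $H=m(U+h)k$ samples, a polynomial number.

**Lemma 3.4.** Suppose $x^*\in Y$. Outside a negligible event, each replacement in the second stage deactivates at most $c$ indices, and each current working batch has at most $k/4$ unusable members.

*Proof.* Condition on an outcome of the first stage that satisfies Lemma 3.3. The reserve batches are independent of that stage. By part (c) and Hoeffding's inequality, outside a negligible event, each of them has at most $k/8$ heavy members. The batches inherited from the first stage have the same property by part (b).

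Fix one of these $m(h+1)$ batches. Let $V_t$ be the number of its light members that $z_t$ violates. Given the batch, the $V_t$ are independent, with $\mathbb EV_t\le k\theta$. The variables

$$\xi_t=\min\{1,\,16cV_t/k\}$$

therefore have means at most $16c\theta\le1/T$. By (6), outside a negligible event, $\sum_t\xi_t\le2+c/2\le c$ for every one of these batches.

Consequently, at most $c$ indices have $V_t>k/(16c)$, and the sum of $V_t$ over all other indices is at most $k/16$.

For a reserve batch, the exceptional indices are deactivated when the batch is installed. For an inherited batch there are none, by Lemma 3.3(a). In either case, at most $k/8+k/16$ members are unusable. □

It remains to bound the number of alarms. The centres depend on the working batches, so an individual batch may well misjudge them. However, the whole sequence of centres is determined by fewer than $N$ samples, and this prevents many batches from doing so.

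Consider a list of fewer than $N$ samples from the collection that defines successive cuts of $Y$, all leaving positive volume. The list *deceives* a batch of source $j$ if one of the resulting centres $x$, the centre of $Y$ included, has $Q_j(x)>1/2$, although at most $k/4$ members of the batch satisfy $\varphi(x)>\tau$.

**Lemma 3.5.** The event that some list deceives $h$ distinct batches of the collection is negligible.

*Proof.* Fix the positions of the listed samples, $h$ distinct batches, and for each batch the number of a centre. There are at most $(H+1)^N(HN)^h$ such choices.

Condition on the listed samples. This fixes all the centres. We need only consider the case where each chosen centre has $Q_j>1/2$ for the source of its batch.

The chosen batches contain at least $hk-N\ge3hk/4$ unlisted samples. For these samples, the indicators of $\varphi(x)>\tau$ at the corresponding centres are independent, and their sum has mean at least $3hk/8$. If all $h$ batches are deceived, this sum is at most $hk/4$. By Hoeffding's inequality, that has probability at most $e^{-hk/32}$.

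By (7) and the choice of $c$, the total probability is at most

$$\exp\Big((N+h)\ln\big((H+1)N\big)-\frac{c(N+h)}{32}\Big)\le e^{-c/64}.\qquad\square$$

*Proof of (3).* By Lemma 3.2, any returned point is reliable outside a negligible event, whether or not $x^*\in Y$.

Suppose that $x^*\in Y$ and that the conclusions of Lemmas 3.2–3.5 hold. The first stage does not abort. The second stage deactivates at most $hc<T$ indices, so an active index always remains.

When a centre $x$ is tested, every member of a working batch with $\varphi(x)>\tau$ is unusable. By Lemma 3.4, each batch has at most $k/4$ such members. An alarm for source $j$ implies $Q_j(x)>1/2$, so the list of cuts deceives the current working batch of that source. Different alarms concern different batches. By Lemma 3.5 there are fewer than $h$ alarms. Hence the second stage does not abort, and the search is correct.

Finally, $k=O(c^4N/\kappa+c^2)=O(\Lambda^5(1+n/\kappa))$. The two stages together use

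$$O(mk+R_0+hk)=O\big(\Lambda^5(m+mn/\kappa+n\kappa)\big)$$

samples. Lemma 2.5 gives (3), which completes the proof of Theorem 2.1. □

## 4. LOWER BOUNDS FOR LINEAR AND MIXED-INTEGER PROBLEMS

Put $\rho=20\varepsilon\le1$. In the instances below, a nontrivial source gives an *informative* draw with probability $\rho$, and the zero function otherwise. We choose instances at random. A method that succeeds with probability $3/4$ on every instance also does so on average.

### 4.1. One nontrivial source

Let $X=[-1,1]^n$ and $\tau=1/2$. Choose a source $j^*$ and signs $\sigma\in\{-1,1\}^n$ uniformly. An informative draw from $j^*$ is the function $1-\sigma_ix_i$, with $i$ uniform. All other sources always return zero. The point $\sigma$ satisfies every draw. A $\kappa$-solution must have $\sigma_ix_i\ge1/2$ for all but at most $n/20$ indices.

If the method sees at most $n/2$ informative draws, at least $n/2$ signs remain unknown. With conditional probability at least $1/2$, its answer is then wrong in at least $n/4$ coordinates. So it must see more than $n/2$ informative draws with probability at least $1/2$. Their expected number is therefore at least $n/4$, which gives

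$$S\ge n/(4\rho).\tag{9}$$

Until the first informative draw, the method behaves as if all answers were zero. On average, that execution makes at most $S/m$ draws from $j^*$. Hence an informative draw is seen with probability at most $\rho S/m$, and

$$S\ge m/(2\rho).\tag{10}$$

If the allocation is chosen in advance, the expected number of informative draws is at most $\rho S/m$. Then $S\ge mn/(4\rho)$, which proves Theorem 2.2(b).

### 4.2. One source without noise

The remaining bounds use the following identification problem. Let $\ell\ge1$, $J\ge2$ and $\gamma=10^{-4}\ell^{-3}$. Choose independent uniform vectors $y_1^*,\dots,y_J^*\in[-1,1]^\ell$ and a uniform index $j^*\in\{1,\dots,J\}$. An informative draw from source $j$ reveals a pair $(\xi,\zeta)$, where $\xi$ is uniform on $[-1,1]^\ell$ and

$$\zeta=\begin{cases}\langle\xi,y_j^*\rangle,&j=j^*,\\ \langle\xi,y_j^*\rangle+\gamma\sigma,&j\ne j^*.\end{cases}\tag{11}$$

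Here $\sigma$ is a new uniform sign for every draw.

**Lemma 4.1.** A method that identifies $j^*$ with probability at least $3/4$ using at most $S$ draws has $S\ge\ell J/(5\rho)$.

*Proof.* We first show that the laws of $\ell$ informative draws from one source, with and without noise, are at total variation distance at most $1/50$.

Every unit vector $\nu$ has a coordinate of magnitude at least $\ell^{-1/2}$. Hence $P(|\langle\nu,\xi\rangle|\le a)\le a\sqrt\ell$. Take $a=1/(100\ell^{3/2})$. With probability at least $99/100$, each of $\xi_1,\dots,\xi_\ell$ is at distance at least $a$ from the span of the others.

On this event, the vectors of the dual basis have norm at most $1/a$. The solution $\Delta$ of the equations $\langle\xi_i,\Delta\rangle=\gamma\sigma_i$ then satisfies

$$\|\Delta\|_1\le\gamma\ell^{3/2}/a=1/100.$$

Given the $\xi_i$ and $\sigma_i$, the noise amounts to shifting $y_j^*$ by $\Delta$. This changes the uniform law on the cube by at most $\|\Delta\|_1/2$ in total variation, and the claim follows.

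Now let $\mathbb P_j$ be the law of the experiment given $j^*=j$, and let $\mathbb P_0$ be its law when all sources are noisy. Let $E_j$ be the event that the method answers $j$, or receives more than $\ell$ informative draws from source $j$. Of the informative draws of source $j$, only the first $\ell$ affect this event. Hence $\mathbb P_j(E_j)\le\mathbb P_0(E_j)+1/50$.

Under $\mathbb P_0$, the expected number of informative draws is at most $\rho S$. So $\sum_j\mathbb P_0(E_j)\le1+\rho S/\ell$, and

$$\frac34\le\frac1J+\frac{\rho S}{\ell J}+\frac1{50}.$$

Since $J\ge2$, the lemma follows. □

*Proof of Theorem 2.2(c).* Take $\ell=n$ and $\tau=\gamma/2$. Assign one source to each of the $J=2^{\lfloor\log_2m\rfloor}$ binary vectors, and let the remaining sources return zero. Let $H_j(z)$ be the Hamming distance from $z$ to the $j$-th vector, which is an affine function of binary $z$. Using (11), define an informative draw as

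$$p_j\big((z,y),\omega\big)=\big[\,|\langle\xi,y\rangle-\zeta|-3nH_j(z)\,\big]^+.$$

The $j^*$-th binary vector, together with $y=y_{j^*}^*$, satisfies every draw.

If $z$ is the $j$-th vector with $j\ne j^*$, then for any $y$ and $\xi$ at least one of the two signs gives $p_j\ge\gamma>\tau$. This happens with probability at least $\rho/2>\varepsilon$. Every $\kappa$-solution therefore identifies $j^*$, and Lemma 4.1 applies with $J\ge m/2$. □

### 4.3. Continuous variables

On a convex set, a method may mix the alternatives instead of choosing one. We add a chance constraint that permits only $O(\kappa)$ alternatives with appreciable weight. We also let the alternatives share variables in such a way that any small group of them has little overlap.

*Proof of Theorem 2.2(a).* Put

$$a_0=\lceil2\kappa\rceil,\qquad B=16a_0,\qquad\beta=\lceil128\ln(4m)\rceil.$$

If $m\le2$ or $n<8\beta B$, the assertion follows from (9) and (10). Otherwise set

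$$J=m-1,\qquad\ell=\Big\lfloor\frac n{\beta B}\Big\rfloor-3\ge\frac n{2\beta B}.$$

We construct an instance in which every $\kappa$-solution identifies $j^*$. Lemma 4.1 then gives $S\ge mn/(C\varepsilon\kappa\ln(2m))$, which together with (9) and (10) proves (a).

*Cells.* A cell is a pair $(u,b)$ with $1\le u\le\beta$ and $1\le b\le B$. Each alternative $a\in\{1,\dots,J\}$ occupies one cell $(u,b_a(u))$ for every $u$. We choose these cells so that

$$\text{every set }A\text{ of at most }a_0\text{ alternatives occupies at least }\tfrac78\beta|A|\text{ cells}.\tag{12}$$

To see that this is possible, choose all $b_a(u)$ independently and uniformly. For fixed $A$, each successive choice repeats an occupied cell with conditional probability at most $1/16$. By Hoeffding's inequality, more than $\beta|A|/8$ repetitions occur with probability at most $e^{-\beta|A|/128}\le(4m)^{-|A|}$. The sum over all nonempty $A$ is less than $1$.

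*The feasible set.* Every cell carries a vector $y_{ub}\in[-1,1]^\ell$ and three further variables

$$t^{(r)}_{ub}=\sum_{a:\,b_a(u)=b}\alpha_a\,a^r,\qquad r=0,1,2,$$

where $\alpha$ ranges over the probability simplex in $\mathbb R^J$. Let $X$ be the resulting polytope in the variables $(t,y)$. It has $\beta B(\ell+3)\le n$ coordinates, and we fix any remaining ones at zero.

For $b=b_j(u)$, define the linear function

$$s_{uj}=t^{(2)}_{ub}-2j\,t^{(1)}_{ub}+j^2t^{(0)}_{ub}=\sum_{a:\,b_a(u)=b}\alpha_a(a-j)^2.$$

*The sources.* An informative draw from source $m$ is the function $t^{(0)}_{ub}$ for a uniform cell $(u,b)$. An informative draw from source $j\le J$ chooses $u$ uniformly, takes $b=b_j(u)$ and $(\xi,\zeta)$ from (11), and equals

$$p_j=\big[\,|\langle\xi,y_{ub}\rangle-\zeta\,t^{(0)}_{ub}|-3\ell\,s_{uj}\,\big]^+.$$

Each of these draws can be simulated with at most one draw of the identification problem. Set

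$$M=\frac{12\ell m^3}{\gamma},\qquad r_0=\lceil\log_2a_0\rceil,\qquad\tau=M^{-r_0-1}.$$

The constants $L$ and $D$ are polynomial in $m$ and $n$, and $a_0\le n$. Hence $\ln(LD/\tau)\le C_1\ln^2(2mn)$.

*Feasibility at level $\varepsilon/\kappa$.* Put all the weight of $\alpha$ on $j^*$. Set $y_{ub}=y^*_{j^*}$ in the cells of $j^*$, and $y_{ub}=0$ elsewhere. Source $j^*$ is then satisfied exactly.

For another source $j\le J$, all terms vanish in a cell not shared with $j^*$. In a shared cell we have $s_{uj}\ge1$, while the absolute value is at most $2\ell+\gamma\le3\ell$. So this source is satisfied too. Source $m$ is violated with probability $\rho/B\le\varepsilon/\kappa$.

*Decoding a solution.* Let $x$ be a $\kappa$-solution. Fix any $\alpha$ that represents its $t$-coordinates, and put

$$A_r=\{a:\alpha_a\ge M^{-r}/m\},\qquad0\le r\le r_0.$$

The set $A_0$ is nonempty. Every cell occupied by a member of $A_{r_0}$ has $t^{(0)}_{ub}>\tau$. If $|A_{r_0}|\ge a_0$, then (12) gives

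$$P\big(p_m(x,\omega)>\tau\big)\ge\frac{7\rho}{128}>\varepsilon,$$

a contradiction. Thus $|A_{r_0}|<2^{r_0}$, and $|A_{r+1}|\le2|A_r|$ for some $r<r_0$.

Call a pair $(a,u)$ with $a\in A_{r+1}$ *shared* if another member of $A_{r+1}$ occupies the cell $(u,b_a(u))$. A cell with $\mu\ge2$ occupants contributes $\mu\le2(\mu-1)$ shared pairs. By (12), the number of shared pairs is therefore at most

$$\beta|A_{r+1}|/4\le\beta|A_r|/2.$$

So for some $j\in A_r$, at least half of the pairs $(j,u)$ are not shared. Such an index $j$ can be computed from $x$ alone.

In each unshared cell of $j$, we have $t^{(0)}_{ub}\ge M^{-r}/m$ and $s_{uj}\le m^2M^{-r-1}$. If $j\ne j^*$, then for every $\xi$ at least one of the two signs in (11) gives

$$p_j\ge\gamma\,t^{(0)}_{ub}-3\ell\,s_{uj}\ge\frac{3\gamma M^{-r}}{4m}>\tau.$$

It would follow that $P(p_j(x,\omega)>\tau)\ge\rho/4>\varepsilon$, which is impossible. Hence $j=j^*$. This completes the proof of Theorem 2.2. □

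## 5. CONCLUSION

For convex Lipschitz problems with separately sampled constraints, the ratio $\kappa$ of the risk levels governs how the number of constraints interacts with the dimension. For constant $\kappa$, the order $mn$ found in [3] cannot be improved beyond logarithms. For larger $\kappa$, adaptive sampling attains $(m+n+mn/\kappa)/\varepsilon$ in the ranges of Corollary 2.3, and this is optimal up to logarithms. The saving disappears with a fixed allocation, and also with a logarithmic number of binary variables.

Three questions remain open.

1. When $m<n^2$ and $\kappa$ lies between $\sqrt m$ and about $n$, our upper bound is of order $(m+n\sqrt m)/\varepsilon$ and need not match the lower bound. We do not know whether the term $n\kappa$ in (3) can be replaced by $n$.
2. The method behind (3) keeps weights on an exponentially large net. It establishes a sample size, and we make no claim about efficient computation.
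3. Both upper bounds depend on $\ln(LD/\tau)$, whereas the larger estimates of [14] do not. We do not know whether this dependence can be removed.
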